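\documentclass[10pt,a4paper]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{\bf Probabilistic discrepancy bounds for Monte Carlo point sets\\ with leading constant at most one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aistleitner and Hofer proved that $N$ independent uniform points in $[0,1]^s$ have star-discrepancy at most $c(q,s)\sqrt{s/N}$ with probability at least $q$, where $c(q,s)$ is explicit and close to $12.6$ in high dimensions. Later work reduced this number to about $2.5$. We show that, for all $s$, $N$ and $q\in(0,1)$, the star-discrepancy is at most
$\sqrt{(s+7+\log_2((1-q)^{-1}))/N}$ with probability at least $q$. We also prove a second bound, again valid for all $s$, $N$ and $q$. For fixed $q$ and large $s$ and $N/s$, its main term is $\sqrt{2/e}\,\sqrt{s/N}$. The constant $\sqrt{2/e}=0.857\ldots$ cannot be replaced by a number below $1/\sqrt2=0.707\ldots$. The proofs use neither covers nor chaining. They compare the discrepancy function with a one-dimensional empirical process plus $s$ independent Poisson processes.
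\end{abstract}

\section{Introduction and statement of results}

Let $D_N^*$ denote the star-discrepancy of $N$ points in $[0,1]^s$, and let $n^*(s,\ve)$ be the least $N$ for which $D_N^*\le\ve$ can be achieved. Heinrich, Novak, Wasilkowski and Wo\'zniakowski \cite{hnww} proved that independent uniform points satisfy
\begin{equation}\label{hnww}
D_N^*\le c_{\mathrm{abs}}\sqrt{s/N}
\end{equation}
with positive probability, and Aistleitner \cite{ais} obtained $c_{\mathrm{abs}}=10$. For random points the order $\sqrt{s/N}$ is correct when $N\ge s$, by a theorem of Doerr \cite{doerr}. Aistleitner and Hofer \cite{ah} quantified the probability: for every $q\in(0,1)$,
\begin{equation}\label{ah}
D_N^*\le 5.7\sqrt{4.9+\frac{\log((1-q)^{-1})}{s}}\,\frac{\sqrt s}{\sqrt N}
\end{equation}
holds with probability at least $q$. After work of Gnewuch and Hebbinghaus \cite{gh}, this was sharpened for $s\ge2$ by Gnewuch, Pasing and Wei{\ss} \cite[Theorem 3.5]{gpw} to
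\begin{equation}\label{gpw}
D_N^*\le 0.7723\sqrt{10.45292+\frac{\log((1-q)^{-1})}{s}}\,\frac{\sqrt s}{\sqrt N},
\end{equation}
which gives $c_{\mathrm{abs}}\approx2.497$. For the mere existence of a point set satisfying \eqref{hnww}, Wei{\ss} \cite{weiss} reached $2.4632$ and Suzuki \cite{suzuki} recently reached $2.3463$. All these explicit constants come from bracketing covers and chaining.

Throughout the paper, a \emph{random point set} consists of $N$ independent points, uniformly distributed in $[0,1]^s$. Our main result is the following.

\begin{theorem}\label{th1}
For all $s\ge1$, $N\ge1$ and $\ve>0$, a random point set satisfies
$$
\Pro(D_N^*>\ve)\le123\cdot2^{\,s-N\ve^2}.
$$
In particular, for every $q\in(0,1)$, with probability at least $q$,
\begin{equation}\label{main}
D_N^*\le\sqrt{1+\frac{7+\log_2((1-q)^{-1})}{s}}\,\frac{\sqrt s}{\sqrt N}.
\end{equation}
\end{theorem}

Since $123<2^7$, we also obtain an existence result.

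\begin{cor}\label{co1}
For all $s,N\ge1$ there is a set of $N$ points in $[0,1]^s$ with $D_N^*\le\sqrt{(s+7)/N}$. Hence $n^*(s,\ve)\le\lceil(s+7)\ve^{-2}\rceil$ for all $\ve>0$.
\end{cor}

For every $s\ge2$ this improves Suzuki's bound $n^*(s,\ve)\le\lceil5.5052\,s\ve^{-2}\rceil$. The table lists the factor $c(q,s)$ of $\sqrt{s/N}$ in \eqref{main}, rounded upwards. The corresponding factors all exceed $12.6$ in \eqref{ah} and $2.49$ in \eqref{gpw}.

\begin{center}
\begin{tabular}{|l||r|r|r|r|r|}
\hline
$q$ & 0.01 & 0.5 & 0.9 & 0.99 & 0.999\\ \hline
$c(q,10)$ & 1.31 & 1.35 & 1.43 & 1.54 & 1.65\\ \hline
$c(q,100)$ & 1.04 & 1.04 & 1.06 & 1.07 & 1.09\\ \hline
\end{tabular}
\end{center}

When $s$ and $N/s$ are both large, the constant drops below one.

\begin{theorem}\label{th2}
For all $s\ge1$, $N\ge1$ and $q\in(0,1)$, a random point set satisfies, with probability at least $q$,
$$
D_N^*\le\sqrt{\frac{2s}{eN}}+\frac sN+\left(1+\sqrt{\frac{es}{2N}}\right)\frac{1+\sqrt{\frac12\log\frac{5s}{1-q}}}{\sqrt N}.
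$$
\end{theorem}

We do not claim that $\sqrt{2/e}$ is optimal. The remark at the end of the paper shows that it is within a factor $1.22$ of the best possible leading constant.

For $s\ge2$, the bound \eqref{main} is smaller than \eqref{gpw} whenever $\log((1-q)^{-1})\le6s-9$. Still smaller failure probabilities are covered by the following by-product of the proof. It is an explicit form, for the uniform distribution, of Kiefer's inequality \cite{kiefer}.

\begin{theorem}\label{th3}
For all $s\ge1$, $N\ge1$ and $\ve,z>0$, a random point set satisfies
$$
\Pro(D_N^*>\ve)\le\big(2+21\,\ve\sqrt N\big)\Big(1+\frac1z\Big)^s\exp\Big(-\frac{2N\ve^2}{1+4z}\Big).
$$
\end{theorem}

Take $z=1/25$, let $\ve$ be the right-hand side of \eqref{gpw}, and put $y=10.45292\,s+\log((1-q)^{-1})$. Then the last bound is at most $17\sqrt y\,26^se^{-1.028y}\le44e^{-7s}(1-q)$. So \eqref{gpw} is improved for all $s\geq 2$, $N$ and $q$.

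The proofs rest on interpolation, a method that goes back to Slepian \cite{slepian} in the Gaussian case. Comparison through Poisson intensities is due to Samorodnitsky and Taqqu \cite{st}. Replacing an interaction between many coordinates by independent terms, one for each coordinate, is the idea behind the bounds of Franz and Leone \cite{fl} and of Panchenko and Talagrand \cite{pt} for diluted spin glasses. We apply this idea to the \emph{shape} of a box, while its \emph{volume} is handled by a one-dimensional empirical process. The resulting comparison inequalities, Lemmas \ref{upper} and \ref{lower}, are the new ingredient. They involve no Gaussian approximation and hold for every $N$.

\section{Preliminaries}

Let $X_1,\dots,X_N$ be a random point set. For $x\in(0,1)^s$ let $A(x)$ be the number of points in $[0,x]$, and put
$$
v(x)=x_1\cdots x_s,\qquad u_j(x)=-\log x_j,\qquad a(x)=-\log v(x),\qquad\theta_j(x)=\frac{u_j(x)}{a(x)}.
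$$
The shape $\theta(x)$ lies in the simplex $\Theta=\{\theta\in[0,1]^s:\sum_j\theta_j=1\}$. For an interval $I\subset(0,1]$ define
$$
\Delta_I=\sup_{x:\,v(x)\in I}\big(A(x)-Nv(x)\big),\qquad\Delta^-=\sup_x\big(Nv(x)-A(x)\big),
$$
where $x$ runs through the rational points of $(0,1)^s$. Almost surely $ND_N^*=\max(\Delta_{(0,1]},\Delta^-)$.

Let $B(v)$ be the number of points in $[0,v]$ among $N$ independent uniform points of $[0,1]$. Put $Y_I=\sup_{v\in I}(B(v)-Nv)$ and $Y=Y_{[0,1]}$. By reflection, $\sup_v(Nv-B(v))$ has the same law as $Y$. For a parameter $\beta>0$ we write
$$
\zeta=e^\beta,\qquad\varphi(t)=\frac{1-e^{-t}}t,\qquad\ell(v)=\log(1+(\zeta-1)v),\qquad\Lambda_\beta(v)=\ell(v)-\beta v.
$$
As a function of $\beta$, $\Lambda_\beta(v)$ is the cumulant generating function of a centered Bernoulli variable. Hence $\partial_\beta\Lambda_\beta\le\beta/4$ and $\Lambda_\beta\le\beta^2/8$.

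\begin{lemma}\label{onedim}
We have $\E Y\le\frac34\sqrt N$ and $\E e^{\beta Y}\le(1+\beta\sqrt{2\pi N})\,e^{N\beta^2/8}$. If $I=(v_1,v_2]\subset(0,\frac12]$ and $\delta=v_2-v_1$, then
\begin{equation}\label{local}
\E e^{\beta Y_I}\le e\cdot\exp\Big(N\Lambda_\beta(v_2)+N\beta^2\,\frac{\delta(1+\delta)}2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Massart \cite{massart} proved that $\Pro(Y>y\sqrt N)\le e^{-2y^2}$ for $y\ge y_0=\sqrt{(\log2)/2}$. Thus $\E Y/\sqrt N\le y_0+\int_{y_0}^\infty e^{-2y^2}dy<0.75$. Also $\Pro(Y>y)\le2e^{-2y^2/N}$ for all $y\ge0$, and integration gives the second claim.

The process $L(v)=(B(v)-Nv)/(1-v)$ is a martingale with $L(0)=0$, and $Y_I\le(1-v_1)\sup_{v\le v_2}L(v)$. Apply Doob's $L^p$ inequality to the submartingale $\exp(\beta(1-v_1)L/p)$ and let $p\to\infty$. This gives $\E e^{\beta Y_I}\le e\cdot\exp(N\Lambda_{\beta'}(v_2))$, where $\beta'=\beta(1-v_1)/(1-v_2)\le\beta(1+2\delta)$. Finally, $\Lambda_{\beta'}-\Lambda_\beta\le(\beta'^2-\beta^2)/8$.
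\end{proof}

Let $\Pi_1,\dots,\Pi_s$ be independent Poisson processes of rate one. For $n\ge0$ and $\theta\in\Theta$ put $r_n(\theta)=\sum_j\Pi_j(n\theta_j)$.

\begin{lemma}\label{poisson}
For $0<\beta<\gamma$ and $z>0$,
\begin{align}
\E\sup_\theta\zeta^{-r_n(\theta)}e^{n(1-1/\zeta)}&\le(1-\beta/\gamma)^{-s}\exp\big(n\beta(\varphi(\beta)-\varphi(\gamma))\big),\label{p1}\\
\E\sup_\theta\zeta^{r_n(\theta)}e^{-n(\zeta-1)}&\le(1+1/z)^s\exp\big(nz(\zeta-1-\beta)\big).\label{p2}
\end{align}
\end{lemma}

\begin{proof}
Let $Q_j=\sup_{t\ge0}(\varphi(\gamma)t-\Pi_j(t))$. Since $\exp(\gamma(\varphi(\gamma)t-\Pi_j(t)))$ is a martingale, $\Pro(Q_j>y)\le e^{-\gamma y}$, and so $\E e^{\beta Q_j}\le(1-\beta/\gamma)^{-1}$. Now \eqref{p1} follows from $-r_n(\theta)\le\sum_jQ_j-n\varphi(\gamma)$.

Next let $Q_j'=\sup_{t\ge0}(\Pi_j(t)-mt)$. The Pollaczek--Khinchine formula \cite[Chapter VIII]{asm} states that
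$$
\E e^{\beta Q_j'}=\frac{(m-1)\beta}{m\beta-(\zeta-1)}\qquad\text{if }m\beta>\zeta-1.
$$
For $m\beta=\zeta-1+z(\zeta-1-\beta)$ this equals $1+1/z$. Now \eqref{p2} follows from $r_n(\theta)\le\sum_jQ_j'+mn$.
\end{proof}

We next set up the interpolation. Fix a finite set $\mathcal X\subset(0,1)^s$, and call its nonempty subsets \emph{cuts}. Given a finite measure $\mu$ on the cuts, attach to each of $N$ abstract points an independent Poisson family of cuts with intensity $\mu$. A point \emph{survives in} $x$ if none of its cuts contains $x$. In this model $A(x)$ denotes the number of points surviving in $x$. We use three measures. Each is an image of Lebesgue measure, with empty sets discarded:
\begin{align*}
\mu^{\mathrm{box}}&:\quad(j,t)\mapsto\{x:u_j(x)>t\},&&1\le j\le s,\ t>0,\\
\mu^{\mathrm{vol}}&:\quad t\mapsto\{x:a(x)>t\},&&t>0,\\
\nu&:\quad(j,t)\mapsto\{x:\theta_j(x)>t\},&&1\le j\le s,\ t>0.
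\end{align*}
The first point of a Poisson process of rate one is distributed as minus the logarithm of a uniform variable. Hence under $\mu^{\mathrm{box}}$ the vector $(A(x))_{x\in\mathcal X}$ has its original law, and under $\mu^{\mathrm{vol}}$ it has the law of $(B(v(x)))_{x\in\mathcal X}$.

We also take one further independent Poisson family of cuts, with intensity $n\nu$, and let $r(x)$ be the number of its members containing $x$. Then $(r(x))_{x\in\mathcal X}$ has the law of $(r_n(\theta(x)))_{x\in\mathcal X}$.

For nonempty $G\subset\mathcal X$ put $\mu[G]=\mu\{C:C\supset G\}$ and
$$
a_G=\min_{x\in G}a(x),\qquad R(G)=1-\sum_j\min_{x\in G}\theta_j(x),\qquad S(G)=\sum_j\max_{x\in G}\theta_j(x)-1.
$$
Set $S(\emptyset)=0$. Both $R$ and $S$ are nonnegative and increase with $G$, and
\begin{equation}\label{masses}
\nu[G]=1-R(G),\qquad\mu^{\mathrm{vol}}[G]=a_G,\qquad\mu^{\mathrm{box}}[G]=\sum_j\min_{x\in G}u_j(x)\ge a_G(1-R(G)).
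\end{equation}
Only finitely many Poisson variables are involved. We differentiate with respect to their means by the rule $\frac d{dm}\E f(P)=\E(f(P+1)-f(P))$, where $P$ is Poisson with mean $m$.

The first comparison concerns boxes that contain too many points.

\begin{lemma}\label{upper}
Let $0\le c\le1$, $h>0$ and $0<\beta<\gamma$. Suppose that either
\begin{itemize}
\item[(i)] $c>0$, $I=(e^{-c},1]$ and $n_I=c(Ne^{-c}+h+1)$, or
\item[(ii)] $I=(v_1,v_2]$ with $0\le v_1<v_2\le e^{-c}$, and
$n_I=c(Nv_2+h+1)+N\,\dfrac{\ell(e^{-c})-\ell(v_1)}{1-e^{-\beta}}$.
\end{itemize}
Then
$$
\E e^{\beta\min(\Delta_I,h)}\le(1-\beta/\gamma)^{-s}\exp\big(n_I\beta(\varphi(\beta)-\varphi(\gamma))\big)\,\E e^{\beta Y_I}.
$$
\end{lemma}

\begin{proof}
Let $\mathcal X$ be a finite set of points $x$ with $v(x)\in I$. Define
$$
W(x)=\zeta^{\min(A(x)-Nv(x),\,h)-r(x)}e^{n(1-1/\zeta)},\qquad M=\max_{x\in\mathcal X}W(x),\qquad F_h(\mu,n)=\E M,
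$$
where $h=\infty$ is also allowed. Clearly $F_h\le F_\infty$. It suffices to prove
\begin{equation}\label{goal}
F_h(\mu^{\mathrm{box}},0)\le F_\infty(\mu^{\mathrm{vol}},n_I).
\end{equation}
Indeed, the right-hand side is bounded by means of independence and \eqref{p1}, and monotone convergence removes the restriction to finite $\mathcal X$.

Put $G_y=\{x:W(x)>y\}$. Adding a cut $C$ to the family defining $r$ divides $W$ by $\zeta$ on $C$. This lowers $M$ by $\int_{M/\zeta}^M\one\{G_y\subset C\}\,dy$. The factor $e^{n(1-1/\zeta)}$ contributes $\int_{M/\zeta}^Mdy$ to the derivative in $n$. Therefore
\begin{equation}\label{dn}
\partial_nF_h=\E K\ge0,\qquad\text{where }K=\int_{M/\zeta}^MR(G_y)\,dy.
\end{equation}
Let $M_i\in[M/\zeta,M]$ be the value of $M$ when the $i$-th point is not counted in $A$. Adding a cut $C$ to the $i$-th point lowers $M$ by $\int_{M_i}^M\one\{G_y\subset C\}\,dy$. So along a piecewise linear path $\mu_t$ of intensities,
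\begin{equation}\label{dt}
\partial_tF_h(\mu_t,n)=-\sum_{i=1}^N\E\int_{M_i}^M\partial_t\mu_t[G_y]\,dy.
\end{equation}
If $M_i\le y<M$ and $x\in G_y$, then omitting the $i$-th point lowers $W(x)$. This forces that point to survive in $x$, and it forces $A(x)-1-Nv(x)<h$. Hence
\begin{equation}\label{count}
\#\{i:M_i\le y\}\le Nv(x)+h+1\qquad\text{for all }x\in G_y.
\end{equation}

\emph{Case (i).} Let $\mu_t=(1-t)\mu^{\mathrm{box}}+t\mu^{\mathrm{vol}}$ for $0\le t\le1$. By \eqref{masses}, $\partial_t\mu_t[G]\le a_GR(G)$. The function $(Ne^{-a}+h+1)a$ increases on $[0,1]$, so \eqref{count} gives $a_{G_y}\#\{i:M_i\le y\}\le n_I$. By \eqref{dn} and \eqref{dt}, $F_h(\mu_t,tn_I)$ is nondecreasing in $t$. This proves \eqref{goal}.

\emph{Case (ii).} For $b\ge0$ let $\mu_b$ consist of two kinds of cuts:
\begin{itemize}
\item the sets $\{x:a(x)>t\}$ for $0<t<b$, with intensity $dt$;
\item the sets $\{x:a(x)>t\}\cap C$ for $t>b$, with intensity $dt\,\nu(dC)$.
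\end{itemize}
Then
$$
\mu_b[G]=a_G-(a_G-b)_+R(G),\qquad\partial_b\mu_b[G]=\one\{a_G>b\}R(G).
$$
Moreover, $\mu_b=\mu^{\mathrm{vol}}$ for $b=b^*:=\max_{\mathcal X}a$, and $c\le b^*$ and $e^{-b^*}>v_1$.

By \eqref{masses} we have $\mu_0[G]\le\mu^{\mathrm{box}}[G]$. Thus \eqref{dt}, applied to the segment from $\mu^{\mathrm{box}}$ to $\mu_0$, gives $F_h(\mu^{\mathrm{box}},0)\le F_h(\mu_0,0)$. By \eqref{dn}, \eqref{dt} and \eqref{count}, the function $b\mapsto F_h(\mu_b,b(Nv_2+h+1))$ is nondecreasing. Hence
\begin{equation}\label{stage1}
F_h(\mu^{\mathrm{box}},0)\le F_\infty\big(\mu_c,\,c(Nv_2+h+1)\big).
\end{equation}

From now on the weights $W$ are taken with $h=\infty$. We claim that
\begin{equation}\label{stage2}
-\partial_bF_\infty(\mu_b,n)\le N\,\frac{\zeta e^{-b}}{1+(\zeta-1)e^{-b}}\;\partial_nF_\infty(\mu_b,n).
\end{equation}
The integral of the fraction over $[c,b^*]$ is at most $(\ell(e^{-c})-\ell(v_1))/(1-e^{-\beta})$. So \eqref{stage1} and \eqref{stage2} imply \eqref{goal}.

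To prove \eqref{stage2}, fix $i$. Let $W^\circ$, $M^\circ=M_i$ and $G_y^\circ$ be formed without the $i$-th point, and put
$$
J=\int_{M^\circ}^M\one\{a_{G_y}>b\}R(G_y)\,dy,\qquad Z=\int_{M^\circ/\zeta}^{M^\circ}\one\{a_{G^\circ_y}>b\}R(G_y^\circ)\,dy.
$$
Then $J\le K$ and $-\partial_bF_\infty=N\,\E J$. Let $\mathcal E$ be the event that the $i$-th point has no cut of the first kind. It has probability $e^{-b}$ and is independent of $Z$.

On $\mathcal E$ we have $J\le\zeta Z$. To see this, let $y\in(M^\circ,M)$ with $a_{G_y}>b$. Then $y/\zeta\in(M^\circ/\zeta,M^\circ)$ and $G_y\subset G^\circ_{y/\zeta}$. The $i$-th point survives in every $x$ with $a(x)\le b$. If such an $x$ belonged to $G_{y/\zeta}^\circ$, it would therefore belong to $G_y$, which is impossible. Hence $a_{G^\circ_{y/\zeta}}>b$, and the substitution $y\mapsto y/\zeta$ gives $J\le\zeta Z$.

Outside $\mathcal E$ we have $J=0$ and $K\ge Z$. Indeed, the $i$-th point then survives in no $x$ with $a(x)>b$, which gives $J=0$. Now let $y\in(M^\circ/\zeta,M^\circ)$ with $a_{G_y^\circ}>b$. If $a(x)>b$, then $W(x)=W^\circ(x)\le\zeta y$. If $a(x)\le b$, then $W(x)\le\zeta W^\circ(x)\le\zeta y$. Thus $y\in[M/\zeta,M)$. Since also $G_y\supset G_y^\circ$, we get $K\ge Z$.

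Consequently $\E J\le\zeta e^{-b}\,\E Z$ and $\E K\ge\E J+(1-e^{-b})\,\E Z$. Eliminating $\E Z$ yields \eqref{stage2}.
\end{proof}

The second comparison concerns boxes that contain too few points.

\begin{lemma}\label{lower}
Let $\beta,z>0$ and $T=\min(e^{-1},\frac12e^{-\beta/2})$. Then
$$
\E e^{\beta\Delta^-}\le(1+1/z)^s\exp\big(NTz(\zeta-1-\beta)\big)\,\E e^{\beta Y}.
$$
\end{lemma}

\begin{proof}
Now put $W(x)=\zeta^{Nv(x)-A(x)+r(x)}e^{-n(\zeta-1)}$ on a finite set $\mathcal X$. Define $M$, $G_y$ and $F(\mu,n)=\E M$ as before, and let $\mu_t=(1-t)\mu^{\mathrm{box}}+t\mu^{\mathrm{vol}}$. By \eqref{p2} and monotone convergence, it suffices to show that $F(\mu_t,tNT)$ is nondecreasing on $[0,1]$.

The cuts meeting $G$ have $\nu$-measure $1+S(G)$. As in \eqref{dn}, this gives
$$
\partial_nF=\zeta\,\E\int_{M/\zeta}^MS(G_y)\,dy.
$$
Fix one of the $N$ points, and let $M^\circ$ and $G_y^\circ$ be formed without it. The probability that this point survives in all $x\in G$ is
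$$
p(G)=\exp\Big(-\max_Ga-(1-t)d(G)\Big),\qquad\text{where }d(G)=\sum_j\max_Gu_j-\max_Ga.
$$
Given all other randomness, the expectation of $M$ is $M^\circ-\int_{M^\circ/\zeta}^{M^\circ}p(G_y^\circ)\,dy$. By symmetry between the points,
\begin{equation}\label{dtneg}
\partial_tF=-N\,\E\int_{M^\circ/\zeta}^{M^\circ}d(G_y^\circ)\,p(G_y^\circ)\,dy.
\end{equation}

For $y\in(M^\circ/\zeta,M^\circ)$ let $H_y$ be the set of $x\in G_y^\circ$ in which the fixed point does not survive. Then $G_y=H_y$. If $H_y\ne\emptyset$, then $y\in(M/\zeta,M)$. If $H_y=\emptyset$, then $y/\zeta\in[M/\zeta,M)$ and $G_{y/\zeta}\supset G_y^\circ$. The levels $y$ of the first case exceed $M^\circ/\zeta$, and the levels $y/\zeta$ of the second case lie below it. Hence
\begin{equation}\label{dnneg}
\partial_nF\ge\E\int_{M^\circ/\zeta}^{M^\circ}\Big(\zeta S(H_y)+\one\{H_y=\emptyset\}S(G_y^\circ)\Big)\,dy.
\end{equation}
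By \eqref{dtneg} and \eqref{dnneg}, it remains to prove, for each fixed nonempty $G$, that
\begin{equation}\label{fixedG}
d(G)\,p(G)\le T\big(p(G)S(G)+\zeta\,\E S(H)\big),
\end{equation}
where $H$ is the set of $x\in G$ in which the point does not survive.

Choose $x\in G$ maximizing $a$, and for each $j$ choose $x^j\in G$ maximizing $u_j$. Then $\delta_j=\theta_j(x^j)-\theta_j(x)\ge0$, and
$$
d(G)\le\sum_ja(x^j)\delta_j,\qquad S(G)\ge\sum_j\delta_j,\qquad S(H)\ge\sum_j\delta_j\one\{x,x^j\in H\}.
$$
Fix $j$, and write $b=a(x^j)$, $w=e^{-b}$ and $v=v(x)\le w$. Let $p_2\ge p(G)$ be the probability of surviving in both $x$ and $x^j$, and let $p_0=1-v-w+p_2$ be the probability of surviving in neither. It suffices to show that
\begin{equation}\label{pair}
b\,p_2\le T(p_2+\zeta p_0).
\end{equation}
For then $(b-T)p(G)\le T\zeta p_0$, and multiplying by $\delta_j$ and summing gives \eqref{fixedG}.

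The cuts containing $x$ or $x^j$ have $\mu_t$-measure between $a(x)$ and $a(x)+b$. Hence $vw\le p_2\le v$. We first check that $eb\,p_2\le p_2+p_0$. This inequality is affine in $(v,p_2)$, so we need only test the vertices $(0,0)$, $(w,w)$ and $(w,w^2)$ of the admissible triangle. There it reads
$$
0\le1-w,\qquad ebe^{-b}\le1,\qquad ebe^{-2b}\le w^2+(1-w)^2.
$$
All three hold; in the last one, $\frac12$ lies between the two sides. This proves \eqref{pair} with $e^{-1}$ in place of $T$. Next,
$$
p_0\ge(1-v)(1-w)\ge(1-w)^2\ge b^2w\ge b^2p_2.
$$
Therefore $bp_2\le\sqrt{p_2p_0}\le(p_2+\zeta p_0)/(2\sqrt\zeta)$, which completes the proof of \eqref{pair}.
\end{proof}

When applying Lemma \ref{lower} we use the function
$$
g(\beta)=\frac{e^\beta-1-\beta}{\beta^2}=\int_0^1(1-t)e^{\beta t}\,dt.
$$
The integral shows that $g$ is increasing and that $e^{-\beta/2}g(\beta)$ is convex.

\section{Proof of Theorem \ref{th1}}

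Since $D_N^*\le1$, we may assume $\ve<1$. We apply Lemmas \ref{upper} and \ref{lower} with
$$
c=\log2,\qquad h=N\ve,\qquad\beta=2c\ve<1.4,\qquad\gamma=2\beta,\qquad z=1.
$$
For these values
\begin{equation}\label{target}
ch=\frac{N\beta}2,\qquad\exp\Big(-\beta h+\frac{N\beta^2}{4c}\Big)=2^{-N\ve^2},\qquad\frac1{4c}>0.3606.
\end{equation}
Write $\varphi=\varphi(\beta)$ and put
$$
\psi=\beta(\varphi(\beta)-\varphi(2\beta))=\frac{(1-e^{-\beta})^2}2,\qquad f=\frac{\psi\,(c+\beta)}{2\beta^2}=\frac{\varphi^2(c+\beta)}4.
$$
Since $\zeta\le4$, we have $\psi\le9/32$ and $e^{c\psi}<1.22$.

We shall need the estimate
\begin{equation}\label{num}
f+0.0232\,\beta\le0.201.
\end{equation}
To prove it, we use the standard inequalities
\begin{equation}\label{bern}
1+\frac\beta2+\frac{\beta^2}{12}-\frac{\beta^4}{720}\le\frac1\varphi\le1+\frac\beta2+\frac{\beta^2}{12}.
\end{equation}
For $\beta<1.4$ they give $1/\varphi\ge1+\beta/2+0.08\beta^2$, and hence $\varphi^{-2}\ge1+\beta+0.41\beta^2+0.08\beta^3$. Thus
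$$
(0.201-0.0232\beta)\,\varphi^{-2}-\frac{c+\beta}4\ge0.0277-0.0722\beta+0.0592\beta^2.
$$
The last polynomial has negative discriminant, which proves \eqref{num}. We also use that, for $\xi,\kappa>0$,
\begin{equation}\label{absorb}
(1+\xi\sqrt{2\pi})\,e^{-\kappa\xi^2}\le1+\sqrt{\pi/(e\kappa)}.
\end{equation}

\emph{Boxes with too few points.} The two expressions defining $T$ agree at $\beta_0=2-2c$. By the properties of $g$,
$$
Tg(\beta)\le\max\big(g(\beta_0)/e,\ g(2c)/4\big)<0.2282.
$$
Note that $\frac18+0.2282<\frac1{4c}-0.007$. Markov's inequality, Lemmas \ref{onedim} and \ref{lower}, \eqref{target}, and \eqref{absorb} with $\xi=\beta\sqrt N$ now give
\begin{equation}\label{e1}
\Pro(\Delta^->h)\le14\cdot2^{s-N\ve^2}.
\end{equation}

\emph{Large boxes with too many points.} For $I=(\frac12,1]$ we have $\psi n_I=N\beta^2f+c\psi$. By \eqref{num}, $\frac18+f<\frac1{4c}-0.034$. Using Lemma \ref{upper}(i), we obtain in the same way
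\begin{equation}\label{e2}
\Pro(\Delta_{(1/2,1]}>h)\le1.22\Big(1+\sqrt{\pi/(0.034\,e)}\Big)2^{s-N\ve^2}\le9\cdot2^{s-N\ve^2}.
\end{equation}

\emph{Small boxes with too many points.} Divide $(0,\frac12]$ into $30$ intervals of length $\delta=1/60$, and let $I=(v-\delta,v]$ be one of them. Put $\eta=(1-e^{-\beta})/2$. Then $\psi/(1-e^{-\beta})=\eta$ and
$$
\eta\big(\ell(v)-\ell(v-\delta)\big)\le\eta(\zeta-1)\delta=(\cosh\beta-1)\delta\le0.586\,\beta^2\delta.
$$
Since $\delta(0.586+(1+\delta)/2)<0.0183$, Lemma \ref{upper}(ii) and \eqref{local} yield
\begin{equation}\label{small}
\E e^{\beta\min(\Delta_I,h)}\le1.22\,e\cdot2^s\exp\big(N\Phi+0.0183\,N\beta^2\big),
\end{equation}
where
$$
\Phi=\Lambda_\beta(v)+\psi\Big(cv+\frac\beta2\Big)+\eta\Big(\ell\big(\tfrac12\big)-\ell(v)\Big).
$$
Substituting $\ell(v)=\Lambda_\beta(v)+\beta v$, we find
$$
\Phi=(1-\eta)\Lambda_\beta(v)+\eta\Lambda_\beta\big(\tfrac12\big)+\beta^2f+\sigma\beta^2\big(\tfrac12-v\big),\qquad\sigma=\frac{\varphi(1-c\varphi)}2.
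$$
Here $0<\sigma\le1/(8c)<0.1804$.

The concave function $\Lambda_\beta$ has its maximum at $v^*=1/\beta-1/(\zeta-1)$, and $v^*\ge\frac12-\frac\beta{12}$ by \eqref{bern}. On $[0,v^*]$ we have $\ell'\ge\beta$, so $\Lambda_\beta''=-(\ell')^2\le-\beta^2$ there. With $t=(v^*-v)_+$, it follows that
$$
\Lambda_\beta(v)\le\beta^2\Big(\frac18-\frac{t^2}2\Big),\qquad\frac12-v\le t+\frac\beta{12}.
$$
We maximize over $t$ and use $(1-\eta)^{-1}=1+\tanh(\beta/2)\le1+\beta/2$. Together with \eqref{num} this gives
$$
\frac\Phi{\beta^2}\le\frac18+f+\frac{\sigma\beta}{12}+\frac{\sigma^2}2\Big(1+\frac\beta2\Big)\le\frac18+f+0.0232\beta+0.0163\le0.3423.
$$
Since $0.3423+0.0183<1/(4c)$, we conclude from \eqref{small}, \eqref{target} and Markov's inequality that
\begin{equation}\label{e3}
\Pro(\Delta_I>h)\le1.22\,e\cdot2^{s-N\ve^2}.
\end{equation}

Finally $30\cdot1.22\,e<100$. Adding \eqref{e1}, \eqref{e2} and the $30$ estimates \eqref{e3} gives $\Pro(D_N^*>\ve)\le123\cdot2^{s-N\ve^2}$. The choice $N\ve^2=s+7+\log_2((1-q)^{-1})$ yields \eqref{main}, and the choice $N\ve^2=s+7$ yields Corollary \ref{co1}. \qed

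\section{Proof of Theorems \ref{th2} and \ref{th3}}

\begin{proof}[Proof of Theorem \ref{th2}]
Put
$$
\kappa=\sqrt{\frac{es}{2N}},\qquad t=\sqrt{\frac N2\log\frac{5s}{1-q}},\qquad h=\sqrt{\frac{2sN}e}+s+(1+\kappa)(\sqrt N+t).
$$
We must show that $\Pro(ND_N^*>h)\le1-q$. If $N\le8$ or $\kappa\ge1$, then $h>N$ and there is nothing to prove. So assume $N\ge9$ and $\kappa<1$.

We use McDiarmid's inequality \cite{mcd}: if a function $Z$ of $N$ independent arguments changes by at most $1$ when one argument is changed, then $\Pro(Z\ge\E Z+t)\le e^{-2t^2/N}$. For our $t$ the right-hand side equals $(1-q)/(5s)$.

Divide $(0,1]$ into the interval $(e^{-1},1]$ and $3s$ intervals of length $\delta=1/(3es)$. McDiarmid's inequality applies to $\Delta^-$ and to the $3s+1$ variables $\min(\Delta_I,h)$. Since $3s+2\le5s$, it suffices to prove that each of these variables has expectation at most $h-t$.

In Lemma \ref{lower} take $z=\gamma/\beta$ with $\gamma>0$ fixed. Take logarithms, divide by $\beta$ and let $\beta\to0$. This gives $\E\Delta^-\le\E Y+s/\gamma+N\gamma/(2e)$. The best choice of $\gamma$ yields
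$$
\E\Delta^-\le\tfrac34\sqrt N+\sqrt{2sN/e}\le h-t.
$$
The same passage to the limit in Lemma \ref{upper}, with $c=1$, gives for each of our intervals
\begin{equation}\label{mean}
\E\min(\Delta_I,h)\le\tfrac34\sqrt N+\frac s\gamma+\Big(\frac Ne+N\delta+1+h\Big)(1-\varphi(\gamma)).
\end{equation}
Define $y\in(0,1)$ by $1/y=1+1/(2\kappa)$, and take $\gamma=-\log(1-y)$. Then $\gamma\varphi(\gamma)=y$ and
$$
\frac1{\varphi(\gamma)}-1=\sum_{k\ge1}\frac{y^k}{k+1}\le\frac y{2(1-y)}=\kappa.
$$
Hence the right-hand side of \eqref{mean} is at most $h-t$ as soon as
$$
h\ge(1+\kappa)\big(\tfrac34\sqrt N+t\big)+\frac sy+\frac{\kappa N}e+\kappa(N\delta+1).
$$
Here $s/y+\kappa N/e=s+\sqrt{2sN/e}$. Moreover $\kappa N\delta\le0.15\sqrt N$, and $\kappa\le(0.1+0.25\kappa)\sqrt N$ because $N\ge9$ and $\kappa<1$. Thus $\kappa(N\delta+1)\le\frac14(1+\kappa)\sqrt N$, and the required inequality holds.
\end{proof}

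\begin{proof}[Proof of Theorem \ref{th3}]
Assume $\ve<1$, and put $h=N\ve$, $\beta=4\ve/(1+4z)<4$ and $\gamma=(1+z)\beta$. In Lemma \ref{upper}(ii) take $c=0$ and $I=(0,1]$, so that $n_I=N/\varphi(\beta)$. The function $\varphi$ is log-convex with $(\log\varphi)'(0)=-\frac12$. Hence $\varphi(\gamma)/\varphi(\beta)\ge1-z\beta/2$, and
$$
n_I\beta(\varphi(\beta)-\varphi(\gamma))\le Nz\beta^2/2.
$$
The convex function $e^{-\beta/2}g(\beta)$ is at most $\frac12$ at both ends of $[0,4]$. So the exponent in Lemma \ref{lower} is also at most $Nz\beta^2/2$. By Lemma \ref{onedim} and Markov's inequality,
$$
\Pro(D_N^*>\ve)\le2\big(1+\beta\sqrt{2\pi N}\big)\Big(1+\frac1z\Big)^s\exp\Big(-\beta h+\frac{N\beta^2(1+4z)}8\Big).
$$
Inserting the value of $\beta$ proves the theorem.
\end{proof}

\noindent\textbf{Remark.} The constant $\sqrt{2/e}$ in Theorem \ref{th2} cannot be replaced by a number smaller than $1/\sqrt2$. To see this, we choose the sides of a box one at a time, following the idea of Doerr \cite{doerr}.

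Fix a finite set $\mathcal T\subset[0,\infty)$ containing $0$, and put $v_0=1$ and $Z_0=0$. At step $j$, each $t\in\mathcal T$ determines $x_j$, $v_j=x_1\cdots x_j$ and $Z_j$ through
$$
\frac1{v_j}=\frac1{v_{j-1}}+\frac ts,\qquad Z_j=\sqrt N\Big(\frac{A(x_1,\dots,x_j,1,\dots,1)}{Nv_j}-1\Big).
$$
We take a value of $t$ that maximizes $\sqrt s\,(Z_j-Z_{j-1})-t/\sqrt2$.

Condition on the first $j-1$ coordinates of all points. By the central limit theorem, the vector of the numbers $\sqrt s\,(Z_j-Z_{j-1})$, indexed by $t\in\mathcal T$, converges in law as $N\to\infty$ to a standard Brownian motion $\omega$ restricted to $\mathcal T$. Let $\tau$ maximize $\omega(t)-t/\sqrt2$ on $\mathcal T$. By the law of large numbers,
$$
\sqrt{\frac Ns}\,D_N^*\ge\frac{v_sZ_s}{\sqrt s}\longrightarrow\frac{\E\,\omega(\tau)}{1+\E\tau}
$$
in probability, when first $N\to\infty$ and then $s\to\infty$. On all of $[0,\infty)$, the maximum of $\omega(t)-t/\sqrt2$ has mean $1/\sqrt2$, and its location has mean $1$. Also, $\tau$ is at most the last zero of this process, which is integrable. By dominated convergence, the limit above tends to $1/\sqrt2$ as $\mathcal T$ increases to a dense subset of $[0,\infty)$.

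\end{document}
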